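# CONGEST Lower Bound for Approximating MDS on Bounded Arboricity Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that, for all constants $\alpha\ge 3$ and $0<\epsilon<1$, an $(\alpha-1-\epsilon)$-approximation of the minimum dominating set on unweighted graphs of arboricity at most $\alpha$ needs $n^{1/(\log\log n)^{O(1)}}$ rounds of the CONGEST model, even with randomization and unlimited local computation. Hence no polylogarithmic-round algorithm improves the leading term of the ratio $\alpha+O(\log\alpha)$ of Dory, Ghaffari and Ilchi. On graphs of arboricity $O(\log n)$, we show that every constant ratio needs $n^{\Omega(1)}$ rounds, with an exponent that depends on the ratio.

## 1 Introduction

A set of vertices dominates a graph if every other vertex has a neighbor in it. The minimum dominating set (MDS) problem asks for a smallest such set. We study how well it can be approximated in the CONGEST model. Here the $n$ nodes of the graph work in synchronous rounds, and each edge carries $O(\log n)$ bits per round. The LOCAL model is the same without the limit on message size. Neither model restricts local computation.

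For graphs of arboricity $\alpha$, Lenzen and Wattenhofer [17] gave a randomized $O(\alpha^2)$-approximation in $O(\log n)$ rounds. Amiri [2] matched it deterministically in CONGEST, by combining a forest decomposition with the set cover algorithm of Even et al. [10]. He asked how far the ratio can be improved, and pointed to the lack of lower bounds for this class. Morgan et al. [18] reached ratio $O(\alpha)$. Dory, Ghaffari and Ilchi [8] obtained ratio $(2\alpha+1)(1+\epsilon)$ deterministically in $O(\epsilon^{-1}\log\Delta)$ rounds, where $\Delta$ is the maximum degree. They also obtained expected ratio $\alpha+O(\log\alpha)$ in $O(\alpha\log\Delta)$ rounds. Recent work on the case of unknown $\alpha$ appears in [1].

On the negative side, Bansal and Umboh [4] derived from the work of Dinur et al. [7] that ratio $\alpha-1-\epsilon$ is NP-hard. This does not constrain nodes with unlimited computation. Dory et al. [8] proved, by a reduction from the bound of Kuhn et al. [15], that a constant ratio needs $\Omega(\log\Delta/\log\log\Delta)$ rounds already for $\alpha=2$. Further locality lower bounds for MDS appear in [12]. Bounds of this kind cannot exceed polylogarithmic size, because LOCAL admits a $(1+\epsilon)$-approximation on all graphs in polylogarithmically many rounds [14]. These results leave open whether CONGEST admits, say, a $3$-approximation in polylogarithmically many rounds for every $\alpha$.

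#### Bottlenecks of Proving Lower Bounds in CONGEST

The usual way to exploit limited bandwidth is to split the graph between two players along a small cut. Bachrach et al. [3] showed in this way that exact MDS needs $\Omega(n^2/\log^2 n)$ rounds. They also proved hardness of approximating weighted MDS for a restricted class of algorithms. They observed that the framework cannot rule out ratios above $2$: each player solves its own side optimally, and the union is a $2$-approximation. Reductions with more players have helped for independent sets [9]. For MDS, we know of no earlier superpolylogarithmic lower bound against unrestricted algorithms at any ratio above $2$, even on general graphs.

Unweighted graphs pose a second difficulty. Deleting an edge changes the optimum by at most one, so a useful cut must be about as large as the optimum. The players must hold much more information than that, while every constraint involves only about $\alpha$ vertices.

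#### Our Contribution and the Reduction of Dinur et al.

We show that the NP-hardness threshold of Bansal and Umboh holds unconditionally in CONGEST.

**Theorem 1.** *For every integer $\alpha\ge3$ and every $0<\epsilon<1$ there is a constant $C$ such that, for all large $n$, every randomized CONGEST algorithm that $(\alpha-1-\epsilon)$-approximates MDS on unweighted $n$-node graphs of arboricity at most $\alpha$ needs at least $n^{1/(\log\log n)^{C}}$ rounds. This holds even if the diameter is at most $6$ and a decomposition into $\alpha$ rooted forests is part of the input.*

**Theorem 2.** *For every constant $\rho\ge1$, every randomized CONGEST algorithm that $\rho$-approximates MDS needs $n^{\Omega(1)}$ rounds, even on unweighted graphs of arboricity $O(\log n)$ and diameter at most $6$. The hidden constants depend on $\rho$.*

On the same graphs, LOCAL solves MDS exactly in a constant number of rounds.

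Our graph encodes many two-party games, each with its own cut, arranged in levels of increasing size. The constraints of a level depend on the inputs of the lower levels, but they are few compared with the input size of their own level. All levels share sets of vertices that we call hubs. If every game is solvable, one cheap choice at each hub serves all levels. If every game is far from solvable, different levels need different choices, and the optimum grows by a factor of almost $\alpha-1$.

We then change the games one at a time. Some change must noticeably affect the size of the algorithm's output, and this gives a protocol for that game. No single change has to move the optimum by a large factor, which is how the argument avoids the barrier at $2$.

The shape of our constraints, $\alpha-1$ vertices from one gadget and one vertex from another, comes from Dinur et al. [7]. So does the idea of decoding a large independent set into short lists. Their long code is too large for our purpose, and we replace it by a geometric code. Nearly orthogonal vectors play a similar role in the Ruzsa–Szemerédi graphs of Fischer et al. [11]. The analysis of our game combines the distance argument for expander codes [20], the inner product bound of [6], and a rectangle argument in the style of Razborov [19].

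## 2 Notation and Tools

We write $[k]=\{1,\dots,k\}$, and $\log$ has base $2$. The size of an MDS of $G$ is $\gamma(G)$. The arboricity of $G$ is the least number of forests that cover its edges. A *hitting set* of a hypergraph is a vertex set that meets every hyperedge.

An algorithm *$\rho$-approximates* MDS if, with probability at least $2/3$, it outputs a dominating set of size at most $\rho\gamma(G)$. We also admit algorithms that always output a dominating set and have expected size at most $\rho\gamma(G)$. Nodes may share randomness and may know $n$, $\alpha$, $\Delta$ and the identifiers of their neighbors.

We use two known results.

**Theorem 3 (Gaussian concentration, see [16]).** *If $A\subseteq\mathbb R^d$ has standard Gaussian measure at least $\eta$, then the points at Euclidean distance at least $\varrho$ from $A$ have measure at most $e^{-\varrho^2/4}/\eta$.*

**Theorem 4 (Friedman [13], with the expander mixing lemma).** *For every even $D\ge4$ and all large $\nu$, there is a simple $D$-regular bipartite graph with $\nu$ vertices on each side in which any sets $S,S'$ on opposite sides are joined by at most $D|S||S'|/\nu+3\sqrt{D|S||S'|}$ edges.*

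### 2.1 Selectors

Fix an integer $r\ge2$ and $0<\eta<1$. A *selector* with $M$ labels and list size $t$ consists of a finite set $V$, subsets $C_1,\dots,C_M$ of $V$, and a family $\mathcal F$ of nonempty subsets of $V$. We say that $F$ *misses* the label $z$ if $F\cap C_z=\emptyset$. We require two properties.

1. $|C_z|\le(1/r+\eta)|V|$ for every label $z$.
2. Every $I\subseteq V$ with $|I|\ge\eta|V|$ contains a set $F\in\mathcal F$ that misses at most $t$ labels.

The *rank* of the selector is the largest size of a member of $\mathcal F$, and its *size* is $|V|+|\mathcal F|$. A disjoint union of copies of a selector is again a selector, where $C_z$ is the union of its copies. Indeed, a set of density $\eta$ has at least that density in some copy.

**Lemma 5.** *There is an integer $t=t(r,\eta)$ such that for every $M\ge4$ there are selectors with $M$ labels and list size $t$ that have*

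*(a) rank at most $r$ and size $M^{O(\log\log M)}$;*

*(b) rank $O(\log M)$ and size $M^{O(1)}$.*

*Proof.* (a) Put $\varrho=2\sqrt{\ln(2r/\eta)}$. Choose $\beta>0$ so small that the first of $r$ independent standard normal variables is within $4\beta$ of their maximum with probability at most $1/r+\eta/2$. Choose unit vectors $w_1,\dots,w_M\in\mathbb R^d$, with $d=O(\log M)$, whose pairwise inner products are at most $\beta^2/(2\varrho^2)$ in absolute value. Normalized random sign vectors have this property by Hoeffding's inequality.

Suppose $\|y\|\le\varrho$ and $j$ labels satisfy $|\langle y,w_z\rangle|>\beta$. Summing these $w_z$ with suitable signs and applying Cauchy–Schwarz gives $j^2\beta^2\le\varrho^2j+j^2\beta^2/2$. Hence
$$j\le 2\varrho^2/\beta^2. \tag{1}$$

Give $(\mathbb R^d)^r$ the standard Gaussian measure, and let
$$A_z(\theta)=\{(x_1,\dots,x_r):\ \langle x_1,w_z\rangle\ge\max_l\langle x_l,w_z\rangle-\theta\}.$$
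Cut the real line into $J$ intervals of equal Gaussian measure. Let $V$ be the set of the $J^{rd}$ resulting product cells, which all have the same measure. Let $C_z$ consist of the cells that meet $A_z(2\beta)$. Let $\mathcal F$ consist of all nonempty sets of at most $r$ cells.

An interval contained in $[-\sqrt{\ln J},\sqrt{\ln J}]$ has length at most $\sqrt{2\pi/J}$, and the other intervals have total measure at most $4/\sqrt J$. So for some $J=O(d^2)$, all but an $\eta/2$ fraction of the cells have diameter at most $\beta$. If such a cell belongs to $C_z$, it lies inside $A_z(4\beta)$. This proves property 1. The size is $d^{O(d)}=M^{O(\log\log M)}$.

For property 2, let $A$ be the union of the cells of $I$. Let $\pi$ be the cyclic shift of the $r$ components, which preserves the measure. By Theorem 3 and a union bound, there are a point $x$ and points $y^1,\dots,y^r\in A$ with $\|y^l-\pi^lx\|\le\varrho$ for all $l$. Let $F\subseteq I$ consist of the cells of $y^1,\dots,y^r$.

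Apply (1) to the $r$ components of each of the $r$ differences $y^l-\pi^lx$. For all but $2r^2\varrho^2/\beta^2$ labels $z$, all these components have inner product at most $\beta$ with $w_z$ in absolute value. For such a $z$, choose $l$ with $\pi^lx\in A_z(0)$. Then $y^l\in A_z(2\beta)$, so $F$ does not miss $z$.

(b) Let $d=\lceil2\ln M/\eta\rceil$ and $V=[d]\times[r]$. Let the sets $C_z$ be the graphs of independent random functions $[d]\to[r]$, and let $\mathcal F$ consist of all nonempty subsets of $V$. A fixed set of density at least $\eta$ misses a given label with probability at most $e^{-\eta d}$. For $t\ge2r/\eta$, the probability that some such set misses $t$ labels is at most $2^{rd}M^te^{-\eta dt}\le2^{rd}e^{-rd}<1$. So for some choice of the functions, $F=I$ always works. ∎

### 2.2 Hubs

Let $\Sigma$ and $\Sigma'$ be disjoint finite sets of *data tokens* and *witness tokens*, and let $P,P'\ge2$ be integers. A *hub* is a set $[P]^\Sigma\times[P']^{\Sigma'}\times[j]$, where $j$ only adjusts the size. For a token $\sigma$, let $B_\sigma=\{\xi:\xi_\sigma=1\}$. For a set $Q$ of tokens, let $B_Q=\bigcap_{\sigma\in Q}B_\sigma$.

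It will matter that the first bound in the next lemma does not depend on $P'$, and that neither bound depends on $\Sigma$ or $\Sigma'$.

**Lemma 6.** *Let $I$ contain at least half of a hub. There is a list of at most $16tP^t$ data tokens and at most $16t(PP')^{2t}$ witness tokens with the following property. If $Q\subseteq\Sigma$ and $Q'\subseteq\Sigma'$ avoid the list and have at most $t$ elements each, then $I\cap B_Q\cap B_{Q'}\ne\emptyset$.*

*Proof.* We use the uniform measure on the hub and consider only token sets of size at most $t$.

Call $Q\subseteq\Sigma$ *weak* if $\Pr[I\mid B_Q]<1/4$. The empty set is not weak. For pairwise disjoint weak sets, the functions $\psi=1_{B_Q}-\Pr[B_Q]$ are orthogonal. Each satisfies $\|\psi\|^2\le\Pr[B_Q]$ and $|\langle1_I,\psi\rangle|\ge\Pr[B_Q]/4$. By Bessel's inequality there are at most $16P^t$ of them. Put the union of a maximal family of pairwise disjoint weak sets in the list.

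Call $Q'\subseteq\Sigma'$ *bad* if $I\cap B_Q\cap B_{Q'}=\emptyset$ for some $Q$ that is not weak. The empty set is not bad. For pairwise disjoint bad sets, each with its own $Q$, the functions $\psi=1_{B_Q}(1_{B_{Q'}}-\Pr[B_{Q'}])$ are orthogonal and have norm at most $1$. Also
$$|\langle1_I,\psi\rangle|=\Pr[I\cap B_Q]\Pr[B_{Q'}]\ge(PP')^{-t}/4 .$$
So there are at most $16(PP')^{2t}$ of them. Add the union of a maximal family of pairwise disjoint bad sets to the list.

By maximality, a set that avoids the list is neither weak nor bad. ∎

### 2.3 A Two-Party Game

Fix an integer $s\ge1$ and $0<\delta<1$. Put
$$b=\lceil4s/\delta\rceil,\qquad D=36b^2,\qquad k=36b,\qquad m=16b^2 .$$
Choose a prime $q>D$ with $4(2s^4D^2)^\delta q^{-\delta/2}\le1/2$. Let $\mathcal P$ be the set of polynomials over $\mathbb F_q$ of degree less than $k$.

The game has two size parameters, $K\ge2$ and $\nu$. Let $\Gamma=(U,R,E)$ be a graph from Theorem 4, with $N=D\nu$ edges. We assume that $R$ is partitioned into *blocks* of at least $s\log K$ vertices each. Color $E$ properly with $1,\dots,D\in\mathbb F_q$. For $\phi\in\mathcal P$, write $\phi(e)$ for the value of $\phi$ at the color of $e$. Define the linear code
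$$\mathcal C=\{(\phi_u(e)+\phi_v(e))_{e=uv\in E}:\ \phi_w\in\mathcal P\text{ for all }w\in U\cup R\}.$$

Let $\Omega=(\mathbb F_q^m)^E$. For $x,y\in\Omega$, put $x\circ y=(\langle x(e),y(e)\rangle)_{e\in E}$. Alice holds $X\in\Omega^K$ and Bob holds $Y\in\Omega^K$. The input is *solvable* if $X_i\circ Y_i\in\mathcal C$ for some $i\in[K]$.

Suppose we assign at most $sD$ indices from $[K]$ to every block, and at most $s$ polynomials from $\mathcal P$ to every vertex. An edge $e=uv$, with $v\in R$, is *explained* if
$$\langle X_i(e),Y_{i'}(e)\rangle=\phi(e)+\phi'(e) \tag{2}$$
for some indices $i,i'$ of the block of $v$, some polynomial $\phi$ of $u$, and some polynomial $\phi'$ of $v$. The input is *far* if no assignment explains more than $\delta N$ edges.

Let $\mu_0$ be the uniform distribution on inputs. To sample from $\mu_1$, choose $i\in[K]$ uniformly and then a uniform input subject to $X_i\circ Y_i\in\mathcal C$. Inputs drawn from $\mu_1$ are solvable.

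**Lemma 7.** *An input drawn from $\mu_0$ is far with probability at least $1-2^{-N}$.*

*Proof.* It suffices to consider assignments given by tuples of exactly $sD$ indices and $s$ polynomials, with repetitions allowed. There are at most $K^{sD\nu/(s\log K)}q^{2ks\nu}\le2^Nq^{\delta N/2}$ of them. One equation (2) holds with probability at most $2/q$. So a fixed assignment explains the edges independently, each with probability at most $2s^4D^2/q$. The input therefore fails to be far with probability at most
$$2^Nq^{\delta N/2}\cdot2^N(2s^4D^2/q)^{\delta N}\le2^{-N}.\qquad∎$$

**Lemma 8.** *The acceptance probabilities of a $\kappa$-bit public-coin protocol under $\mu_0$ and $\mu_1$ differ by at most $2\kappa/(KN)+2/K+5/N$.*

*Proof.* *Dual distance.* Let $0\ne\chi\in\mathcal C^\perp$ have a support of $w$ edges, which touch the vertex sets $S\subseteq U$ and $S'\subseteq R$. Every touched vertex lies on more than $k$ support edges. Otherwise some polynomial of $\mathcal P$ would vanish on all but exactly one of them, contradicting $\chi\in\mathcal C^\perp$. With $\theta=\sqrt{|S||S'|}$ and $3\sqrt D=k/2$, Theorem 4 gives
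$$k\theta\le w\le D\theta^2/\nu+k\theta/2 .$$
Thus $\theta\ge k\nu/(2D)$ and $w\ge N/(2b^2)$.

*One coordinate.* Let $x,y\in\Omega$ be independent and uniform. We claim that all functions $\psi,\psi':\Omega\to[0,2^N]$ satisfy
$$\Big|\,|\mathcal C^\perp|\cdot\mathbb E[\psi(x)\psi'(y)1_{\mathcal C}(x\circ y)]-\mathbb E\psi\cdot\mathbb E\psi'\,\Big|\le2^{-N}. \tag{3}$$
Expand $|\mathcal C^\perp|1_{\mathcal C}(x\circ y)=\sum_{\chi\in\mathcal C^\perp}\omega^{\chi\cdot(x\circ y)}$, where $\omega$ is a primitive $q$-th root of unity. The term $\chi=0$ contributes $\mathbb E\psi\cdot\mathbb E\psi'$. For $\chi$ of weight $w>0$, fix the entries of $x$ and $y$ outside its support. The remaining matrix $\omega^{\chi\cdot(x\circ y)}$ has order $q^{mw}$ and orthogonal rows. So the term has absolute value at most $4^Nq^{-mw/2}\le4^Nq^{-4N}$. There are at most $q^N$ terms, and (3) follows.

*Rectangles.* We may fix the coins. The transcripts then partition the inputs into at most $2^\kappa$ rectangles. Those of $\mu_0$-measure below $2^{-\kappa-N}$ have total $\mu_0$-measure at most $2^{-N}$.

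Let $\mathcal R$ be any other rectangle, and take a uniform input in $\mathcal R$. Then $X_i$ and $Y_i$ are independent. Let $\psi_i,\psi_i'$ be their densities with respect to the uniform measure on $\Omega$. Subadditivity of entropy gives $\sum_i\mathbb E[\psi_i\log\psi_i]\le\kappa+N$.

Replace $\psi_i$ by zero wherever it exceeds $2^N$. Since $u\log u\ge-1$ for $u\ge0$, this removes mass at most $(\mathbb E[\psi_i\log\psi_i]+1)/N$. The average loss over $i$ is at most $\zeta=(\kappa+N+K)/(KN)$. The same holds for $\psi_i'$. Applying (3) to the truncated densities, and also to the constant functions $1$, we get
$$\frac{\mu_1(\mathcal R)}{\mu_0(\mathcal R)}=\frac1K\sum_i\frac{\mathbb E[\psi_i(x)\psi_i'(y)1_{\mathcal C}(x\circ y)]}{\Pr[x\circ y\in\mathcal C]}\ge\frac{1-2\zeta-2^{-N}}{1+2^{-N}}\ge1-2\zeta-2\cdot2^{-N}.$$
So the two distributions of transcripts have total variation distance at most $2\zeta+3\cdot2^{-N}$, which implies the lemma. ∎

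## 3 CONGEST Lower Bound

Fix an integer $r\ge2$ and $0<\epsilon<1$. We will rule out the ratio $r-\epsilon$. Choose $\eta\le1/4$, with $1/\eta$ an integer, such that
$$(r-\epsilon)(1/r+3\eta)\le(1-\eta)(1-2\eta). \tag{4}$$
Take $t$ from Lemma 5 and an integer $h$ with $2^h>t$. Then define, in this order,
$$W=2^{h+3}/\eta,\qquad P=2W/\eta,\qquad t_1=16tP^t,\qquad L=2^{h+2}t_1/\eta,$$
$$P'=LP,\qquad t_2=16t(PP')^{2t},\qquad s=2^{Lh}(Lt+t_2),\qquad \delta=\eta/(4h).$$
The values $s$ and $\delta$ fix $D,k,m,q$ as in Section 2.3. All these numbers are constants. The growing parameter is a large integer $\tau$, which will be roughly the lower bound on the number of rounds.

### 3.1 Construction of the Hard Instance

**Games and sites.** There are $L$ *levels* with $h$ games each. Let $\mathcal G$ be the set of all games. The games of level $a$ have parameters $K_a,\nu_a$, fixed below, and use the same graph $\Gamma_a=(U_a,R_a,E_a)$. In game $g$, Alice holds $X^{g,0}$ and Bob holds $X^{g,1}$.

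A *site* is a vector $\lambda\in\{0,1\}^{\mathcal G}$, that is, a choice of side in every game. An *$a$-line* is a set of $2^h$ sites that agree on all games outside level $a$.

**Positions.** Fix maps $R_1\to R_2\to\dots\to R_L$, each with fibers of equal size. The blocks of $R_a$ are the fibers of $R_a\to R_{a+1}$, and $R_L$ is a single block. For $v\in R_a$ and $c\ge a$, write $v_c$ for the image of $v$ in $R_c$. A *position* is an element $p\in R_1$.

Let $\Theta=(\mathbb F_q^m)^D$. For $x\in(\mathbb F_q^m)^{E_a}$ and $v\in R_a$, let $x[v]\in\Theta$ list the entries of $x$ on the edges at $v$, ordered by color. For $\theta\in\Theta$, write $\theta(e)$ for its entry at the color of $e$.

**Hubs.** There is one hub $(\lambda,p)$ for every site and position. Its token sets are $\Sigma=\Theta^{\mathcal G}$ and $\Sigma'=[L]\times\mathcal P^h$.

**Selectors.** There is one selector $(a,\ell,u)$ for every level $a$, every $a$-line $\ell$ and every $u\in U_a$. It is *linked* to the hubs $(\lambda,p)$ with $\lambda\in\ell$ and $up_a\in E_a$. A label of this selector consists of:

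- an index $i_g\in[K_c]$ for every game $g$ of each level $c<a$;
- two guesses $\theta^0_{g,v},\theta^1_{g,v}\in\Theta$ for every game $g$ of level at least $a$ and every neighbor $v$ of $u$;
- polynomials $\phi_{g,u},\phi_{g,v}\in\mathcal P$ for every game $g$ of level $a$ and every neighbor $v$ of $u$.

For all games $g$ of level $a$ and all edges $e=uv$, the label must satisfy
$$\langle\theta^0_{g,v}(e),\theta^1_{g,v}(e)\rangle=\phi_{g,u}(e)+\phi_{g,v}(e). \tag{5}$$
The set of labels does not depend on the inputs, and its size $M_a$ is a constant multiple of $(K_1\cdots K_{a-1})^h$.

At a linked hub $(\lambda,p)$, the label *names* two tokens. With $v=p_a$, the witness token is $(a,(\phi_{g,v})_g)$. The data token $\sigma$ is given, for a game $g$ of level $c$, by
$$\sigma_g=\begin{cases}X^{g,\lambda_g}_{i_g}[p_c]&\text{if }c<a,\\[2pt] \theta^{\lambda_g}_{g,v}&\text{if }c\ge a.\end{cases}$$

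**Sizes.** Let $(V_a,\mathcal F_a)$ be a selector with $M_a$ labels from Lemma 5. We use part (a) throughout or part (b) throughout. Define recursively
$$S_1=|V_1|\,P^{|\Sigma|}(P')^{|\Sigma'|},\qquad K_a=\tau S_a^2|\mathcal F_a|,\qquad S_{a+1}=S_aK_a|V_{a+1}|,$$
and then put $\nu_a=K_LS_L/S_a$. Every block of level $a$ has at least $K_a\ge\tau$ vertices. So the requirements of Section 2.3 hold for large $\tau$.

Each selector of level $a$ has $S_a$ vertices and is a disjoint union of copies of $(V_a,\mathcal F_a)$. Each hub has $2^{-h}WLS_1$ vertices. All selectors and hubs are disjoint. With $Z=L2^{(L-1)h}K_LS_L$, the selectors of each level have $Z/L$ vertices in total, and the hubs have $WZ$ vertices in total.

**The hypergraph $H$.** A *candidate* of level $a$ is a set $F\cup\{\xi\}$, where $F$ belongs to the family of a selector of level $a$ and $\xi$ is a vertex of a linked hub. It is *active* if every label missed by $F$ names at that hub some token $\sigma$ with $\xi\in B_\sigma$. The hyperedges of $H$ are the active candidates.

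Level $a$ has $2^{Lh}D\nu_1=O(\nu_aS_a)$ links, and each link has $O(S_a|\mathcal F_a|)$ candidates. Hence the number of candidates of level $a$ is
$$O(\nu_aS_a^2|\mathcal F_a|)=O(K_a\nu_a/\tau). \tag{6}$$

**The graph $G$.** Its nodes are the vertices of $H$, all candidates, and one *apex* per site. The node set and the identifiers do not depend on the inputs. We place the hub $(\lambda,p)$ at site $\lambda$. We place the selector $(a,\ell,u)$ and its candidates at one fixed site of $\ell$. The edges are as follows.

- An active candidate is adjacent to its vertices.
- An inactive candidate, and every vertex of $H$, is adjacent to the apex of its site.
- One apex, the *root*, is adjacent to all other apexes.

This graph has $O(K_L^3)$ nodes. We reach any larger number $n$ of nodes by attaching leaves to the root, placed at its site.

**Lemma 9.** *The graph $G$ has diameter at most $6$. If the selectors have rank at most $r'$, then $G$ has arboricity at most $r'+1$.*

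*Proof.* Every node is within distance $3$ of the root. Orient the edges from active candidates to their vertices, and number the at most $r'+1$ out-edges of each active candidate in identifier order. The other edges form a tree. Orient them towards the root and give them number $1$. The orientation is acyclic, and every node has at most one out-edge of each number. So each number defines a rooted forest. ∎

### 3.2 The Reduction and Proof of its Correctness

We first bound $\gamma(G)$ in the two extreme cases.

**Lemma 10.** *If all games have solvable inputs, then $\gamma(G)\le(1/r+3\eta)Z$.*

*Proof.* For every game $g$, fix an index $i_g$ and polynomials $\phi_{g,w}$ that witness solvability. Give each selector the label formed by these indices and polynomials, together with the guesses $\theta^j_{g,v}=X^{g,j}_{i_g}[v_c]$, where $c$ is the level of $g$. These labels satisfy (5). At any hub, the chosen labels of all linked selectors name the same data token, and they name one witness token per level.

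From each selector take the set $C_z$ of its chosen label $z$. From each hub take the sets $B_\sigma$ of its $L+1$ named tokens. Consider an active candidate $F\cup\{\xi\}$. Either $F$ meets $C_z$, or $F$ misses $z$ and then $\xi$ was taken. So we have a hitting set of $H$, of size at most
$$(1/r+\eta)Z+(1/P+L/P')WZ=(1/r+2\eta)Z .$$
Adding the $2^{Lh}\le\eta Z$ apexes gives a dominating set. ∎

**Lemma 11.** *If all games have far inputs, then $\gamma(G)>(1-2\eta)Z$.*

*Proof.* A dominating set of $G$ yields a hitting set of $H$ that is no larger: replace each chosen active candidate by one of its vertices, and discard the other nodes outside $H$. So suppose that $H$ has a hitting set of size at most $(1-2\eta)Z$, and let $I$ be its complement.

*Lists.* Call a selector *alive* if $I$ contains at least an $\eta$ fraction of it. In that case fix a set $F\subseteq I$ of its family that misses at most $t$ labels. These labels form its *list*. Call a hub *alive* if $I$ contains at least half of it. Lemma 6 then gives it a list of at most $t_1$ data tokens and $t_2$ witness tokens. All other lists are empty. We claim:

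$(*)$ If an alive selector is linked to an alive hub, then some label in the selector's list has both of its named tokens in the hub's list.

Otherwise, pick for each of these labels a named token outside the hub's list. By Lemma 6, some $\xi\in I$ lies in $B_\sigma$ for all the picked tokens $\sigma$. Then $F\cup\{\xi\}$ is an active candidate inside $I$, which is impossible.

*Depth.* Let $g$ be a game of level $c$, and let $v\in R_c$. Let $\mathcal I_g(v)$ be the set of indices $i_g$ that occur in the lists of selectors $(a,\ell,u)$ with $a>c$ and $uv_a\in E_a$. This set depends only on the block of $v$, and it has at most $L2^{Lh}Dt\le sD$ elements.

A data token $\sigma$ at the hub $(\lambda,p)$ is *supported at level $c$* if, for every game $g$ of level $c$, there is $i\in\mathcal I_g(p_c)$ with $\sigma_g=X_i^{g,\lambda_g}[p_c]$. No token is supported at level $L$. The *depth* of the token at this hub is the first level at which it is not supported.

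*A random experiment.* Choose uniformly a level $a$, an $a$-line $\ell$, a position $p$, and a neighbor $u$ of $v=p_a$. Put $e=uv$. We consider three events.

First, the selector $(a,\ell,u)$ is chosen with probability proportional to its number of vertices. The expected density of $I$ in it is at least $2\eta$, so it is alive with probability at least $\eta$.

Second, at most a $2/W$ fraction of the hubs are not alive. So all $2^h$ hubs $(\lambda,p)$ with $\lambda\in\ell$ are alive, except with probability $2^{h+1}/W=\eta/4$.

Third, call the outcome *exceptional* if, for some game $g$ of level $a$,
$$\langle X^{g,0}_i(e),X^{g,1}_{i'}(e)\rangle=\phi(e)+\phi'(e),$$
where:

- $i,i'\in\mathcal I_g(v)$;
- $\phi$ is the polynomial $\phi_{g,u}$ of a label in the selector's list;
- $\phi'$ is the $g$-component of a level-$a$ witness token in the list of one of these $2^h$ hubs.

To bound its probability, fix $a$, $\ell$ and $g$. Partition $R_1$ into sets that each map bijectively onto $R_a$, and condition on the set that contains $p$. Now $v$ determines $p$, and $e$ is uniform in $E_a$. Each vertex of $U_a$ has at most $t\le s$ options for $\phi$, and each vertex of $R_a$ has at most $2^ht_2\le s$ options for $\phi'$. Since the input of $g$ is far, the equation holds with probability at most $\delta$. So the outcome is exceptional with probability at most $h\delta=\eta/4$.

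Thus, with probability at least $\eta/2$, the selector and the $2^h$ hubs are alive and the outcome is not exceptional.

*A token of depth $a$.* Consider such an outcome. For each $\lambda\in\ell$, take the label given by $(*)$ for the hub $(\lambda,p)$. Since $2^h>t$, two sites $\lambda\ne\lambda'$ receive the same label. They differ in some game $g$ of level $a$, say $\lambda_g=0$ and $\lambda'_g=1$.

The data tokens that this label names at the two hubs are supported at all levels below $a$, by the definition of the sets $\mathcal I$. Suppose both were supported at level $a$. Then $\theta^0_{g,v}=X^{g,0}_i[v]$ and $\theta^1_{g,v}=X^{g,1}_{i'}[v]$ for some $i,i'\in\mathcal I_g(v)$. The witness token of the label is in the hubs' lists, so (5) would make the outcome exceptional. Hence one of the two data tokens has depth exactly $a$.

*Counting.* Finally choose $\lambda\in\ell$ uniformly. With probability at least $\eta/2^{h+1}$, the list of $(\lambda,p)$ contains a data token of depth $a$. But $(\lambda,p)$ is independent of $a$, and its list has at most $t_1$ data tokens. So this probability is at most $t_1/L=\eta/2^{h+2}$, a contradiction. ∎

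Next we turn the gap into a bound on the number of rounds.

**Lemma 12.** *Every CONGEST algorithm that $(r-\epsilon)$-approximates MDS on all the $n$-node graphs $G$ needs $\Omega(\tau/\log n)$ rounds, even if it is given the forests of Lemma 9.*

*Proof.* Let the algorithm run for $T\ge1$ rounds. Say that it *accepts* if its output has at most $(1-2\eta)Z$ nodes. Draw the inputs of the games independently, either all from $\mu_1$ or all from $\mu_0$, and apply (4) and Lemmas 7, 10 and 11.

An algorithm with success probability $2/3$ accepts with probability at least $2/3$ in the first case and at most $1/3+o(1)$ in the second. For an algorithm with a guarantee in expectation, these probabilities are at least $\eta$, by Markov's inequality, and $o(1)$. Either way they differ by at least $\eta/2$.

Switch the games from $\mu_1$ to $\mu_0$ one at a time. For some game $g$, of level $a$ say, the switch changes the acceptance probability by at least $\eta/(2Lh)$. We build a protocol for $g$. The players sample the inputs of all other games from public coins, with the distributions they have at this switch. Alice simulates the nodes at sites with $\lambda_g=0$, and Bob simulates the rest.

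Whether a candidate of level at most $a$ is active does not depend on the input of $g$. A candidate of a level other than $a$ lies, with all its possible neighbors, on one player's side, because its line does. If its level exceeds $a$, its activity depends on $g$ only through that player's input. Hence each player knows all edges at its own nodes, together with their orientations and forest numbers.

The edges between the two sides are edges between apexes, and at most one edge for each candidate of level $a$. By (6), the players can simulate the algorithm with
$$\kappa=O(T\log n\cdot K_a\nu_a/\tau)$$
bits. This includes $O(\log n)$ bits to compute $\Delta$ at the start and the output size at the end. Since $K_a,\nu_a\ge\tau$, Lemma 8 gives
$$\frac{\eta}{2Lh}\le O\Big(\frac{T\log n}{\tau}\Big)+\frac7\tau .$$
Therefore $T=\Omega(\tau/\log n)$. ∎

Both theorems now follow by choosing $\tau$.

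*Proof of Theorem 1.* Take $r=\alpha-1$ and the selectors of Lemma 5(a). By Lemma 9, $G$ has arboricity at most $\alpha$ and diameter at most $6$. We have $K_1=O(\tau)$ and $M_{a+1}\le K_a^{O(1)}$, so $K_{a+1}\le K_a^{O(\log\log K_a)}$. By induction,
$$\log K_L=O\big(\log\tau\,(\log\log\tau)^{L-1}\big).$$
Given a large $n$, put $\tau=\lfloor n^{2/(\log\log n)^L}\rfloor$. Then $G$ has $n^{o(1)}$ nodes before we pad it to $n$ nodes. Lemma 12 gives the claim with $C=L$. ∎

*Proof of Theorem 2.* Take $r=\lceil\rho\rceil+1$, $\epsilon=1/2$ and the selectors of Lemma 5(b). Now $K_L\le\tau^{O(1)}$, so we can choose $\tau=n^{\Omega(1)}$. The rank, and hence the arboricity, is $O(\log n)$. Apply Lemma 12. ∎

The construction also limits the subroutine used in [2]. In distributed set cover, the network is the incidence graph of sets and elements. For constant frequency $f$, ratio $f+\epsilon$ is achievable in $O(\log\Delta/\log\log\Delta)$ rounds [5, 10].

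**Corollary 13.** *For all constants $f\ge3$ and $0<\epsilon<1$, a randomized $(f-1-\epsilon)$-approximation of unweighted set cover with frequency at most $f$ needs $n^{1/(\log\log n)^{O(1)}}$ CONGEST rounds.*

*Proof.* Take the graph of Theorem 1 with $\alpha=f$. Regard the vertices of $H$ and the apexes as sets, and the candidates and padding leaves as elements. Keep only the edges between sets and elements. The optimum is at least the minimum size of a hitting set of $H$, and exceeds it by at most $2^{Lh}$. So the proofs of Lemmas 10–12 apply unchanged. ∎

**Can the lower bound be raised to $\alpha-\epsilon$?** In every hyperedge, $\alpha-1$ vertices determine the ratio, and one more vertex connects the selector to a hub. Ratio $\alpha-\epsilon$ would require a construction that saves this vertex, and we do not have one. In particular, our proof gives nothing for arboricity $2$.

## 4 Conclusion and Open Directions

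For constant arboricity $\alpha\ge3$, the best ratio that randomized CONGEST algorithms can approach in polylogarithmically many rounds lies between $\alpha-1$ and $\alpha+O(\log\alpha)$. The improvement of the $O(\alpha^2)$ ratio of [2, 17] obtained in [8] is therefore optimal in its leading term. The obstacle is bandwidth, and it remains when the forest decomposition is free and the diameter is constant.

Our bound for constant $\alpha$ falls short of a polynomial in $n$. The only loss is the factor $\log\log M$ in the exponent of Lemma 5(a), so selectors of rank $r$ and polynomial size would give $n^{\Omega(1)}$ rounds in Theorem 1. We have also not optimized the number of levels, and the exponent in Theorem 2 decreases rapidly with $\rho$. The true trade-off between ratio and rounds remains open.
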